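\documentclass[12pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\es}{\emptyset}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\subset}{\subseteq}

\begin{document}

\title{Stable coalitions and the Hodge-Shapley value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shapley value divides the worth of the grand coalition. Lim's Hodge-Shapley value extends it to every partial coalition, and it assigns payoffs even to the players who are outside. We ask how good a coalition forms when the players, knowing this rule, decide for themselves whether to join.

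For every nonnegative submodular game, monotone or not, we show that each Nash equilibrium coalition produces at least one third of the optimal worth and leaves no player with a negative payoff. The constant is sharp, whereas the Shapley value of subgames guarantees no positive fraction. Among the rules with Lim's efficiency, linearity, symmetry and null-player properties, the Hodge-Shapley value is the only one whose equilibria are, in all games, at least as good as a uniformly random coalition. Finally, we determine the best possible guarantee for nonnegative submodular games. It is $6-4\sqrt2$ among the rules with these four properties, and $\sqrt2-1$ when efficiency is dropped.
\end{abstract}

\maketitle

\section{Introduction}

The value of \citet{shapley} tells us how to divide what all the players produce together. Often, however, they should not all take part. When one more boat depletes a fishery, or one more user congests a network, the most valuable coalition is a partial one. An allocation rule then has a second task, since it also determines who wants to join.

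\citet{lim} extended the Shapley value to all partial coalitions by averaging marginal contributions along a random process in which players enter and leave. The resulting Hodge-Shapley value $\Phi$ agrees with the component games of \citet{stern}. It differs from the Shapley value of the subgame in one conspicuous way: a player outside the final coalition generally has a nonzero payoff. Lim characterizes $\Phi$ by four properties modeled on Shapley's axioms and a fifth, reflection, for which he expressly offers no normative justification. In his theory the final coalition is given from outside.

The purpose of this paper is to let the players choose it. Call a coalition \emph{stable} if no member gains by leaving and no outsider gains by joining. \emph{How much does a stable coalition produce when payoffs follow $\Phi$?} The payments to outsiders turn out to be decisive. We prove three main results.

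First, reflection can be replaced by a welfare requirement. Among the rules with the other four properties, $\Phi$ is the only one under which a stable coalition is never worse than a uniformly random one (Theorem \ref{char}).

Second, in every nonnegative submodular game, each stable coalition produces at least $1/3$ of the optimal worth, and all of its payoffs are nonnegative (Theorem \ref{third}). The constant is sharp. The classical guarantee of \citet{vetta} needs monotonicity. Without it, the Shapley value of subgames, equal division and payment by marginal contribution all have guarantee zero. For supermodular games we obtain a sharp additive bound on the loss.

Third, we find out exactly how far $\Phi$ is from the best rule for nonnegative submodular games (Theorem \ref{optimal}). The best guarantee compatible with the four properties is $6-4\sqrt2=0.343\ldots$, so reflection costs less than $0.01$. If a principal absorbs the difference between production and payments, so that efficiency may be dropped, the best guarantee is $\sqrt2-1=0.414\ldots$. It is attained by applying $\Phi$ to production measured against a random benchmark.

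The paper is organized as follows. Section \ref{review} reviews the Hodge-Shapley value. Section \ref{stable} introduces stable coalitions and shows that they exist. Section \ref{characterization} gives the new characterization. Section \ref{worth} bounds the worth of stable coalitions, and Section \ref{rules} determines the optimal guarantees. Section \ref{conclusion} concludes, and Section \ref{proofs} contains the two longer proofs.

\section{Review of the Hodge-Shapley value}\label{review}

Let $N$ be a set of $n$ players, taken from an infinite universe, and let
\[
\cG_N=\{v:2^N\to\R \mid v(\es)=0\}.
\]
The unanimity games $u_A(S)=\one_{A\subset S}$, $\es\ne A\subset N$, form a basis of $\cG_N$. We write $\bar v=2^{-n}\sum_S v(S)$, and $S\sd i$ for $S$ with the membership of $i$ switched. Player $i$ is null if $v(S\sd i)=v(S)$ for all $S$. A game is submodular if $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T$, and supermodular if $-v$ is submodular.

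A \emph{rule} $\Psi$ assigns a payoff $\Psi_i(v,T)$ to every $i\in N$, for all $N$, $v\in\cG_N$ and $T\subset N$. \citet{lim} considers the following properties. The superscript $ij$ exchanges the names of $i$ and $j$, and $v_{-i}$ is the restriction of $v$ to the players other than $i$.

\smallskip
\noindent{\bf A1} (efficiency): $\sum_{i\in N}\Psi_i(v,T)=v(T)$.

\noindent{\bf A2} (linearity): $\Psi_i(v,T)$ is linear in $v$.

\noindent{\bf A3} (symmetry): $\Psi_i(v^{ij},T^{ij})=\Psi_j(v,T)$.

\noindent{\bf A4} (null-player): if $i$ is null, then $\Psi_i(v,T)=0$, and $\Psi_j(v,T)=\Psi_j(v_{-i},T\setminus\{i\})$ for all $j\neq i$.

\noindent{\bf A5} (reflection): $\Psi_i(v,T)+\Psi_i(v,T\sd i)$ does not depend on $T$.
\smallskip

The first clause of A4 follows from the second under A1. We list it because we shall also study rules without A1.

Put symmetric positive weights $\lambda$ on the edges of the hypercube $2^N$. Start a Markov chain at $\es$, and let it move from $S$ to $S\sd j$ with probability proportional to $\lambda(S,S\sd j)$. Whenever a player enters or leaves, credit her with the resulting change in $v$. Let $\Phi^\lambda_i(v,T)$ be the expected credit of $i$ at the first visit to $T$. The \emph{Hodge-Shapley value} $\Phi$ is the case $\lambda\equiv1$.

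\begin{theorem}[\citet{lim}]\label{limthm}
The function $\Phi^\lambda_i(v,\cdot)$ is the unique $h$ with $h(\es)=0$ and
\begin{equation}\label{poisson}
\sum_{j\in N}\lambda(S,S\sd j)\big(h(S)-h(S\sd j)\big)=\lambda(S,S\sd i)\big(v(S)-v(S\sd i)\big)\quad\text{for all }S.
\end{equation}
Moreover, $\Phi$ is the unique rule that vanishes at $\es$ and satisfies {\rm A1--A5}, and $\Phi(v,N)$ is the Shapley value of $v$.
\end{theorem}

\begin{example}\label{two}
For two players, write $v_1,v_2,v_{12}$ for the three worths. Then
\[
\Phi_1(\{1\})=\frac{3v_1-v_2+v_{12}}4,\quad \Phi_2(\{1\})=\frac{v_1+v_2-v_{12}}4,\quad \Phi_2(\{1,2\})=\frac{v_2-v_1+v_{12}}2,
\]
and the other payoffs follow by symmetry.
\end{example}

We shall use an explicit solution of \eqref{poisson}. Identify $S$ with its indicator vector $\one_S$. Let $F$ be the multilinear extension of $v$ \citep{owen}, and put $F_i=\partial F/\partial x_i$. If $v$ is submodular, every $F_i$ is nonincreasing in every variable on $[0,1]^N$. For $q\in[0,1]$, expand
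\[
F=\sum_{A\subset N}\hat v(A)\chi_A,\qquad \chi_A(x)=\prod_{j\in A}(x_j-q),
\]
and define
\begin{equation}\label{phiq}
\Phi^q_i(v,T)=\sum_{A\ni i}\frac{\hat v(A)}{|A|}\big(\chi_A(T)-\chi_A(\es)\big).
\end{equation}
Each $\Phi^q$ satisfies A1--A4, since $\hat v(A)=0$ whenever $A$ contains a null player. For $0<q<1$, take $\lambda(S,S\cup\{j\})=q^{|S|}(1-q)^{n-1-|S|}$ for $j\notin S$. Then, for all $S$ and $j$,
\[
\lambda(S,S\sd j)\big(\chi_A(S)-\chi_A(S\sd j)\big)=q^{|S|-1}(1-q)^{n-|S|-1}\,\one_{j\in A}\,\chi_A(S).
\]
Hence \eqref{phiq} solves \eqref{poisson}, and $\Phi^q=\Phi^\lambda$. In particular $\Phi^{1/2}=\Phi$. At $q=0$ we have $\chi_A=u_A$, so $\Phi^0$ is the \emph{extended Shapley value}, which gives the members of $T$ their Shapley values in the subgame on $T$ and gives outsiders nothing. Formula \eqref{phiq} is a standard kind of expansion. Up to a term independent of $T$, it is the SHAP attribution of \citet{lundberg} for independent binary features.

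\section{Stable coalitions}\label{stable}

Suppose a rule $\Psi$ is announced, and each player then decides whether to join. The \emph{incentive} of player $i$ at $T$ is
\[
g_i(T)=g_i(v,T)=\Psi_i(v,T\cup\{i\})-\Psi_i(v,T\setminus\{i\}).
\]
It does not depend on whether $i$ belongs to $T$.

\begin{definition}
A coalition $T$ is \emph{stable} if $g_i(T)\ge0$ for all $i\in T$ and $g_i(T)\le0$ for all $i\notin T$. The \emph{guarantee} of $\Psi$ is the infimum of $v(T)/\max v$ over all $N$, all nonzero nonnegative submodular $v\in\cG_N$, and all stable $T$.
\end{definition}

Stable coalitions are the pure Nash equilibria of the participation game, and the guarantee is the reciprocal of the price of anarchy.

\begin{example}[A commons]\label{commons}
Let $v_1=v_2=1$ and $v_{12}=\varepsilon\in(0,2/3)$. Under the extended Shapley value, joining pays $1$ or $\varepsilon/2$ and staying out pays $0$. Both players join, and they produce $\varepsilon$. Under $\Phi$, a player who lets the other work alone receives $(2-\varepsilon)/4>\varepsilon/2$. The stable coalitions are now the two singletons, which are optimal.

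Equal division among all players, and payment of $v(T)-v(T\setminus\{i\})$, make every local maximum of $v$ stable. For $v_1=\varepsilon$, $v_2=1$, $v_{12}=0$, this includes $\{1\}$. So these two rules, like the extended Shapley value, have guarantee zero.
\end{example}

The next lemma describes all the rules with which $\Phi$ will be compared.

\begin{lemma}\label{structure}
Let $\Psi$ satisfy {\rm A2--A4}. There are numbers $\gamma_{m,j}$, $0\le j<m$, such that
\begin{equation}\label{array}
g_i(u_A,T)=\gamma_{|A|,\,|(T\cap A)\setminus\{i\}|}\ \text{ for } i\in A,\qquad g_i(u_A,T)=0\ \text{ for } i\notin A.
\end{equation}
Every game has a stable coalition. An array $(\gamma_{m,j})$ comes from a rule satisfying {\rm A1--A4} if and only if
\begin{equation}\label{budget}
\sum_{j=0}^{m-1}(-1)^{m-1-j}\binom{m-1}{j}\gamma_{m,j}=\frac1m\quad\text{for all }m\ge1,
\end{equation}
and that rule is then unique.
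\end{lemma}

\begin{proof}
By A3, a payoff is unchanged when a transposition that moves the payee is applied to the game, the coalition and the payee. A transposition $(jl)$ that fixes the payee $i$ is the result of three such steps, namely $(ij)$, $(jl)$, $(li)$. So payoffs are invariant under all permutations. By A4 we may add and remove null players. Hence, for $i\in A\setminus T$ with $|A|=m$ and $|T\cap A|=j$, the payoffs $\Psi_i(u_A,T)$ and $\Psi_i(u_A,T\cup\{i\})$ depend only on $(m,j)$. Call them $o_{m,j}$ and $o_{m,j}+\gamma_{m,j}$. This gives \eqref{array}. Conversely, any two arrays $o$ and $\gamma$ define a rule satisfying A2--A4.

For $v=u_A$ we have $g_i(T)=P(T\cup\{i\})-P(T\setminus\{i\})$, where $P(T)=\sum_{j<|T\cap A|}\gamma_{|A|,j}$. By linearity every game has such a potential $P$, and any maximizer of $P$ is stable.

Finally, A1 is equivalent to the equations
\begin{equation}\label{effarray}
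j\,(o_{m,j-1}+\gamma_{m,j-1})+(m-j)\,o_{m,j}=\one_{j=m},\qquad 0\le j\le m.
\end{equation}
Given $\gamma$, those with $j<m$ have a unique solution $o$. Multiply the $j$th equation by $(-1)^{m-j}\binom mj$ and sum over $j$. The terms in $o$ cancel, so the equation with $j=m$ holds exactly when \eqref{budget} does.
\end{proof}

For $\Phi^q$, formula \eqref{phiq} gives
\begin{equation}\label{gq}
g_i(T)=\sum_{A\ni i}\frac{\hat v(A)}{|A|}\chi_{A\setminus\{i\}}(T)=\int_0^1F_i\big((1-t)q\one_N+t\one_T\big)\,dt.
\end{equation}
Multiplying by $\one_{i\in T}-q$ and summing over $i$, we obtain
\begin{equation}\label{key}
\sum_{i\in N}(\one_{i\in T}-q)\,g_i(T)=v(T)-F(q\one_N).
\end{equation}
For $q=1/2$ the right side is $v(T)-\bar v$.

\begin{remark}[Potentials and participation games]
Building on the potential of \citet{hart}, \citet{monderer} showed that when outsiders receive fixed payoffs, the Shapley value is the only efficient solution whose participation game has a potential. \citet{gopal} proved that, when nonmembers receive nothing, only generalized weighted Shapley values ensure pure equilibria in their class of sharing games. Lemma \ref{structure} shows that this rigidity disappears once payments to outsiders may vary. Such payments are also needed for our purpose. Setting $o\equiv0$ in \eqref{effarray} forces $\Psi=\Phi^0$, whose guarantee is zero.
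\end{remark}

\section{A characterization of the value $\Phi$ without reflection}\label{characterization}

A modest demand on a rule is that letting the players choose should be no worse than drawing the coalition by lot.

\smallskip
\noindent{\bf L} (lottery bound): for every $N$ there is a probability distribution $\pi_N$ on $2^N$ such that $v(T)\ge\E_{\pi_N}v$ for all $v\in\cG_N$ and all stable $T$.
\smallskip

The lottery may not depend on the game, but it is otherwise arbitrary. Even so, L leaves only one free parameter.

\begin{theorem}\label{char}
A rule satisfies {\rm A1--A4} and {\rm L} if and only if it equals $\Phi^q$ for some $q\in[0,1]$. The value $\Phi$ is the only rule satisfying {\rm A1--A4} under which $v(T)\ge\bar v$ for every game $v$ and every stable $T$.
\end{theorem}

\begin{proof}
If $T$ is stable under $\Phi^q$, every term on the left of \eqref{key} is nonnegative. So L holds for the lottery that includes each player independently with probability $q$.

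Conversely, let $\Psi$ satisfy A1--A4 and L. By \eqref{budget}, $\gamma_{1,0}=1$ and $\gamma_{2,1}-\gamma_{2,0}=1/2$. Fix $N$ with $n\ge2$ and $T\subset N$, and let $q_i$ be the probability that $\pi_N$ includes $i$. If all $g_i(v,T)$ vanish, then $T$ is stable for both $v$ and $-v$, and so $v(T)=\E_{\pi_N}v$. The linear functional $v\mapsto v(T)-\E_{\pi_N}v$ is therefore a linear combination of the functionals $g_i(\cdot,T)$. Evaluating at the games $u_{\{i\}}$ identifies the coefficients:
\begin{equation}\label{lottery}
\sum_{i\in N}(\one_{i\in T}-q_i)\,g_i(v,T)=v(T)-\E_{\pi_N}v.
\end{equation}
Take $v=u_{\{i,j\}}$ and compare $T=\es$ with $T=\{i\}$. This gives $\gamma_{2,0}=q_j(\gamma_{2,1}-\gamma_{2,0})$. So every $q_j$ equals $q:=2\gamma_{2,0}$, whatever $N$ is.

Now average \eqref{lottery} over a random $T$ that includes each player independently with probability $q$. The left side has mean zero, so $\E_{\pi_N}v=F(q\one_N)$. For $v=u_N$ and $|T|=j$, equation \eqref{lottery} becomes
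\[
j(1-q)\gamma_{n,j-1}-(n-j)q\,\gamma_{n,j}=\one_{j=n}-q^n,\qquad 0\le j\le n.
\]
These equations determine the $\gamma_{n,j}$, upward in $j$ if $q>0$ and downward if $q=0$. By \eqref{key} they also hold for $\Phi^q$. Hence $\Psi=\Phi^q$ by Lemma \ref{structure}. If $\pi_N$ is uniform, then $q=1/2$.
\end{proof}

In this family the extended Shapley value promises only to match the empty coalition. The rules with $0<q<1$ are all path integral values in Lim's sense.

\section{The worth of stable coalitions}\label{worth}

In a nonnegative submodular game, $\bar v\ge\frac14\max v$ \citep{feige}. So Theorem \ref{char} already gives $\Phi$ a guarantee of $1/4$. The exact constant comes from using \eqref{key} a second time, at the optimal coalition.

\begin{theorem}\label{third}
Let $T$ be a stable coalition of $v\in\cG_N$ under $\Phi$.
\begin{enumerate}
\item[(a)] If $v$ is submodular, then $\Phi_i(v,T)\ge0$ for all $i\in N$, and
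\[
3v(T)\ge\max v+v(N).
\]
The guarantee of $\Phi$ is exactly $1/3$.
\item[(b)] If $v$ is supermodular, then $\max v-v(T)\le v(N)-2\bar v$. Adding an additive game to $v$ does not change the right side, and a suitable one produces a stable coalition for which equality holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $O$ maximize $v$. Subtracting \eqref{key} at $T$ from \eqref{key} at $O$, with $q=1/2$, gives
\[
v(O)-v(T)=\sum_i(\one_{i\in O}-\one_{i\in T})\,g_i(T)+\sum_i\big(\one_{i\in O}-\tfrac12\big)\big(g_i(O)-g_i(T)\big).
\]
By stability, each term of the first sum is at most zero. By \eqref{gq}, the set functions $g_i$ are all nonincreasing in case (a) and all nondecreasing in case (b). So $|g_i(O)-g_i(T)|\le|g_i(\es)-g_i(N)|$, and the differences on the right have a common sign. Using \eqref{key} at $\es$ and at $N$, we get
\begin{equation}\label{loss}
v(O)-v(T)\le\frac12\Big|\sum_i\big(g_i(\es)-g_i(N)\big)\Big|=|2\bar v-v(N)|,
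\end{equation}
where $2\bar v-v(N)$ is nonnegative in case (a) and nonpositive in case (b).

(a) Combine \eqref{loss} with $\bar v\le v(T)$ to obtain the stated inequality. For any $S$ and $i\notin S$, formulas \eqref{phiq} and \eqref{gq} give
\[
\Phi_i(v,S)=\tfrac12\big(g_i(\es)-g_i(S)\big)\ge0.
\]
So outsiders are never charged, and a member of a stable coalition receives at least what she would receive outside. For sharpness, take $v_1=1$, $v_2=3$, $v_{12}=0$. By Example \ref{two}, both incentives vanish at $\{1\}$.

(b) The inequality is \eqref{loss}. An additive game $S\mapsto\sum_{i\in S}b_i$ adds $b_i$ to $g_i$ and leaves $v(N)-2\bar v$ unchanged. With $b_i=-g_i(\es)$, the empty coalition becomes stable, and by \eqref{key} the grand coalition has worth $v(N)-2\bar v$.
\end{proof}

\begin{remark}[Utility games]
\citet{vetta} proved the guarantee $1/2$ for a broad class of payment rules when the welfare is submodular and nondecreasing. For general submodular welfare his bound has an additive error term. Shapley and marginal-contribution payments have since been analyzed in many related models, for instance by \citet{augustine}, \citet{marden}, \citet{gollapudi} and \citet{anagnostides}. Example \ref{commons} shows that these payments give no constant guarantee without monotonicity. We know of no earlier efficient rule that does.
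\end{remark}

\begin{remark}[Sharing a submodular cost]
Let $v(S)=\sum_{i\in S}b_i-C(S)$, where $b_i\ge0$ is the benefit of a service to player $i$ and $C\in\cG_N$ is nondecreasing and submodular. By Theorem \ref{third}(b) and its proof, the worst loss under $\Phi$ over all benefits is exactly $2\bar C-C(N)$, which is at most $C(N)$. For a public good of cost $1$ it equals $1-2^{1-n}$. \citet{moulin} showed that the Shapley value has the smallest worst loss among cross-monotonic cost shares, and for this good that loss is $\frac12+\dots+\frac1n$. The improvement has a price. Their mechanisms are group strategyproof and charge only users, whereas here $\Phi$ charges outsiders too.
\end{remark}

\section{Optimal allocation rules}\label{rules}

Can another rule guarantee more than $1/3$? We answer this both with and without A1. The second case corresponds to the principal-agent setting of \citet{lim}, in which the principal keeps or covers the difference between production and payments.

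Choose $p\in[0,1]$ with $\mathbb P(p>t)=(1-t)^{\sqrt2}$. Given $p$, let $R\subset N$ include each player independently with probability $p$. Define
\begin{equation}\label{bench}
\tilde v(T)=v(T)-\E\,v(T\sd R)+\E\,v(R).
\end{equation}
Thus $\tilde v$ rewards a coalition for doing better than a random perturbation of itself. The last term only ensures that $\tilde v(\es)=0$.

\begin{theorem}\label{optimal}
{\rm (a)} The largest guarantee of a rule satisfying {\rm A1--A4} is $6-4\sqrt2$.

\noindent{\rm (b)} The largest guarantee of a rule satisfying {\rm A2--A4} is $\sqrt2-1$. It is attained by $\Psi(v,T)=\Phi(\tilde v,T)$.
\end{theorem}

The rule that attains (a) is explicit, and is described in Section \ref{proofs}, where both guarantees are proved. Here we show that they cannot be exceeded, even on directed cut games with at most four players.

\begin{proof}[Proof of the upper bounds]
Let $\Psi$ satisfy A2--A4. If $\gamma_{1,0}\le0$, then $\es$ is stable in $u_{\{1\}}$ and the guarantee is zero. Otherwise rescale $\Psi$ so that $\gamma_{1,0}=1$. Put $s=1-\gamma_{2,1}$ and $t=\gamma_{2,0}$. Under A1 no rescaling is needed, and $s+t=1/2$.

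Call the game $u_{\{i\}}-u_{\{i,j\}}$ the \emph{arc} $i\to j$. Nonnegative combinations of arcs are nonnegative and submodular. In the arc $i\to j$,
\[
g_i(T)=\begin{cases}s,& j\in T,\\ 1-t,& j\notin T,\end{cases}
\qquad
g_j(T)=\begin{cases}-(1-s),& i\in T,\\ -t,& i\notin T.\end{cases}
\]
Reversing all arcs, complementing all coalitions and exchanging $s$ with $t$ preserves worths and stability. So we may assume $t\le s$. If $s\le0$, then $\{2\}$ is stable for the arc $1\to2$. If $s\ge1/2$, then $\{1,2\}$ is stable for the sum of $1\to2$ and $2\to1$. Both have worth zero, so assume $0<s<1/2$. Put $\tau=(1-s)/s>1$.

Give the arcs $2\to3$, $3\to2$, $1\to2$, $2\to1$ the weights $1$, $\tau$, $(1-s)h$, $sh$, where $h=(1-t/s)/(1-2s)\ge0$. At $T=\{1,2\}$,
\[
g_1=0,\qquad g_2=1-t-\tau t-(1-2s)h=0,\qquad g_3=\tau s-(1-s)=0.
\]
So $T$ is stable, with $v(T)=1$, while
\[
v(\{1,3\})=\tau+(1-s)h=\frac{(1-s)(1-s-t)}{s(1-2s)}.
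\]
If $s+t=1/2$, this equals $\frac{\tau(\tau+1)}{2(\tau-1)}\ge\frac32+\sqrt2=(6-4\sqrt2)^{-1}$, which proves the bound in (a). If $(1-s)(1-t)\ge1/2$, it is at least $\frac{\tau^2+1}{2(\tau-1)}\ge1+\sqrt2$.

It remains to treat (b) when $(1-s)(1-t)<1/2$, which forces $t>0$. Give the arcs $2\to3$, $1\to2$, $2\to1$, $3\to4$, $4\to3$ the weights $1$, $(1-s)h$, $sh$, $(1-t)h'$, $th'$, where now $h=\frac{1-t}{1-2s}$ and $h'=\frac{1-s}{1-2t}$. Again all incentives vanish at $T=\{1,2\}$, and $v(T)=1$. Put $m=\sqrt{(1-2s)(1-2t)}$. By Cauchy--Schwarz, $(1+m)^2\le4(1-s)(1-t)<2$, so $m<\sqrt2-1$. Therefore
\[
v(\{1,3\})=(1-s)(1-t)\Big(\frac1{1-2s}+\frac1{1-2t}\Big)\ge\frac{(1+m)^2}{2m}>1+\sqrt2.\qedhere
\]
\end{proof}

\begin{remark}[Mixed and correlated play]
The proofs of our three guarantees use stability only through linear combinations of the $g_i(T)$ whose coefficients depend on nothing but the membership of $i$ in $T$ and in $O$. As in the smoothness arguments of \citet{roughgarden}, we may therefore take expectations. The guarantees hold for $\E v(T)$ whenever a random $T$ satisfies $\E[g_i(T)\one_{i\in T}]\ge0\ge\E[g_i(T)\one_{i\notin T}]$ for all $i$. This covers all mixed, correlated and coarse correlated equilibria.
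\end{remark}

\begin{remark}[Local search]
Stable coalitions are the local maxima of a potential, so our question is close to non-oblivious local search. The idea of choosing a potential whose local maxima beat a random solution appears in \citet{khanna}, and \citet{alimonti} treats directed cuts. \citet{filmus} use an integral of the multilinear extension as a potential for monotone functions. For nonmonotone ones, \citet{feige} obtain $1/3$ from the better of a local maximum and its complement, and $2/5$ after smoothing by noise. \citet{gharan} reach $0.41$ by varying the noise. We borrow from the last two papers the division of the players into four blocks.

These algorithms may discard the local maximum and output another set, while our bounds must hold for every stable coalition itself. We make no algorithmic claim, since the optimal ratio $1/2$ is attained by \citet{buchbinder}. The constant $\sqrt2-1$ also occurs in recent work on non-adaptive algorithms (arXiv:2612.43047), which is a different model.
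\end{remark}

\section{Conclusion}\label{conclusion}

The payments that the Hodge-Shapley value makes to outsiders have an economic function. In submodular games they compensate players for staying out, and in nonnegative ones this raises the equilibrium guarantee from zero to one third, with a balanced budget and no negative equilibrium payoff. No rule satisfying A1--A4 improves the guarantee by as much as $0.01$. We have treated only binary participation and the worst equilibrium. It would be interesting to know what the best stable coalition guarantees, and for which of Lim's general cooperative networks equilibria exist at all.

\section{Proof of the guarantees in Theorem \ref{optimal}}\label{proofs}

Put $\theta=\sqrt2$ and $k=1+\theta$. Let $v$ be submodular, let $T$ be stable, and let $O$ maximize $v$. Define on $[0,1]^4$
\[
f(z_1,z_2,z_3,z_4)=F\big(z_1\one_{T\cap O}+z_2\one_{T\setminus O}+z_3\one_{O\setminus T}+z_4\one_{N\setminus(T\cup O)}\big).
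\]
Each partial derivative $f_j$ is nonincreasing in every variable. We refer to this as \emph{monotonicity}. In particular $f$ is concave in each variable. The concave functions
\[
\ell(t)=f(t,0,0,0),\qquad \omega(t)=f(1,1,1,t)
\]
satisfy $\ell(0)=0$ and $\omega(1)=v(N)$. Also $f(1,1,0,0)=v(T)$ and $f(1,0,1,0)=v(O)$. For $x,y\in[0,1]$, consider the points
\[
H=(x,x,y,y),\quad U=(x,0,y,y),\quad W=(x,x,1,y),\quad Z=(x,0,1,y).
\]
Concavity in the second and third variables gives
\begin{equation}\label{tangent}
\begin{aligned}
-xf_2(H)&\ge f(U)-f(H),&\qquad (1-y)f_3(H)&\ge f(W)-f(H),\\
-xf_2(W)&\ge f(Z)-f(W),& (1-y)f_3(U)&\ge f(Z)-f(U).
\end{aligned}
\end{equation}
Up to a positive factor, both of our rules will have incentives
\begin{equation}\label{form}
g_i(T)=\int_0^1F_i\big(x\one_T+y(x)\one_{N\setminus T}\big)\,w(x)\,dx,\qquad w(x)=kx^\theta,
\end{equation}
for a suitable function $y$. Summing the stability conditions over each of the four blocks then yields
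\begin{equation}\label{signs}
\int_0^1f_j(H)\,w\,dx\ge0\quad(j=1,2),\qquad \int_0^1f_j(H)\,w\,dx\le0\quad(j=3,4).
\end{equation}

\begin{proof}[Proof of the guarantee in (b)]
The map $v\mapsto\tilde v$ is linear, keeps null players null, and commutes with permutations and with the removal of null players. So the rule satisfies A2--A4. In the expansion with $q=1/2$, this map multiplies $\hat v(A)$, for $|A|=m\ge1$, by
\[
1-\E(1-2p)^m=2m\int_0^1x^\theta(2x-1)^{m-1}dx.
\]
By \eqref{gq}, the incentives are $2/k$ times \eqref{form}, with $y=1-x$.

All integrals below are in $x$ over $[0,1]$. We have $v(T)=\int\frac{d}{dx}\big(x^\theta f(H)\big)$. Using \eqref{signs}, then $(2+\theta)\theta=2k$ and $k^2-(2+\theta)=k$, and then \eqref{tangent} and monotonicity, we get
\begin{align*}
(2+\theta)v(T)&\ge(2+\theta)\int\frac d{dx}\big(x^\theta f(H)\big)+\int x^\theta\big[k^2(f_3-f_2)+k(f_4-f_1)\big](H)\\
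&=\int\Big[kx^{\theta-1}\big(2f+xf_3-xf_2\big)(H)+x^\theta(f_1-f_4)(H)\Big]\\
&\ge\int\big[kx^{\theta-1}f(U)-x^\theta f_4(U)\big]+\int\big[kx^{\theta-1}f(W)+x^\theta f_1(W)\big].
\end{align*}
Now $\int\frac d{dx}(x^\theta f(U))=\ell(1)$ and $\int\frac d{dx}(x^\theta f(W))=\omega(0)$. So the last line equals
\[
\ell(1)+\omega(0)+\int x^{\theta-1}\big[(f+xf_3)(U)+(f-xf_2)(W)\big]-\int x^\theta\big[f_1(U)-f_4(W)\big].
\]
The first bracket is at least $2f(Z)$, by \eqref{tangent}. Put $\psi(x)=\ell(x)+\omega(1-x)$. By monotonicity, the second bracket is at most $\psi'(x)$. Likewise $\frac d{dx}f(Z)=(f_1-f_4)(Z)\le\psi'(x)$, whence $f(Z)\ge v(O)-\psi(1)+\psi(x)$. After an integration by parts,
\[
(2+\theta)v(T)\ge\theta v(O)-\theta\psi(1)+(2+\theta)\int x^{\theta-1}\psi(x).
\]
Since $\psi$ is concave, $\psi(x)\ge x\psi(1)+(1-x)v(N)$. As $2+\theta=\theta k$, the last term is at least $\theta\psi(1)+v(N)$. Thus
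\[
(2+\sqrt2)\,v(T)\ge\sqrt2\,v(O)+v(N),
\]
which gives the guarantee $\sqrt2-1$.
\end{proof}

\begin{proof}[Proof of the guarantee in (a)]
\emph{Step 1: the rule.} Put $r=4^{-k}=0.0351\ldots$ and $x_1=4^{-1/k}=0.5631\ldots$. Define $y=x-\rho$, where
\[
\rho=x\ \text{ on }[0,\tfrac14],\qquad \rho-\rho^k=x^k-r\ \text{ on }(\tfrac14,x_1],\qquad \rho=x^k\ \text{ on }[x_1,1].
\]
On the middle interval we take the root $\rho\in(0,\frac14]$. It is unique, because $1-k4^{-\theta}>0.66$. Let $x$ have density $w$. For $t\le\frac14$ we have $\mathbb P(\rho\le t)=t^k+(t-t^k)=t$, and for $t\ge\frac14$ we have $\mathbb P(\rho\le t)=\mathbb P(x^k\le t)=t$. So $x-y$ is uniform on $[0,1]$. The numbers $\gamma_{m,j}=\E[x^jy^{m-1-j}]$ therefore satisfy \eqref{budget}. By Lemma \ref{structure} they define a rule satisfying A1--A4, and by linearity its incentives are \eqref{form}.

Let $\Gamma$ be the graph of $y$, with its jump filled in by the vertical segment from $(\frac14,0)$ up to $(\frac14,\frac14)$. It is a piecewise smooth path from $(0,0)$ to $(1,0)$. The definitions give, on $\Gamma$,
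\begin{equation}\label{ybounds}
0\le y\le x,\qquad y\le x-x^k+r,\qquad y\le1-x^k.
\end{equation}

\emph{Step 2: multipliers.} Put $b=1/\sqrt2$, $a=1+b$, $c=b+\frac12$ and $\kappa=1+c$. Then
\[
kb=a,\quad ab=c,\quad \theta\kappa=k+b,\quad kc=a+c=k+\tfrac12,\quad \E x=\tfrac{k}{k+1}=b.
\]
Define on $\Gamma$
\[
B(x)=\frac1x\int_0^x\big(a(1-y(\xi))+\kappa\xi\big)w(\xi)\,d\xi,\qquad \beta=\frac{B}{1-y},\qquad M=B-\kappa x^k.
\]
All three tend to zero at $x=0$. Since $\E y=b-\frac12$, we have $B(1)=a+c$ and $M(1)=b$. Since $0\le y\le x$ and $\kappa\ge a$,
\begin{equation}\label{Bbounds}
bw=ax^\theta\le B\le x^\theta(a+\kappa bx),\qquad\text{and hence}\quad M\le bw.
\end{equation}
Put $x_2=b^{1/\theta}=0.7826\ldots$. We claim the following.
\begin{enumerate}
\item[(i)] $bw\le\beta\le aw$ on $\Gamma$.
\item[(ii)] On $(\frac14,x_2)$ we have $y\ge y(x_2)$ and $cw+\beta y'\ge0$. Also $y(x_2)<\frac14$.
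\item[(iii)] On $[x_2,1]$ we have $y'<0$ and $\kappa w+\beta y'\ge0$. Moreover, $\delta:=(\beta-M)|y'|-cw$ satisfies $\int_{x_2}^1\max(\delta,0)\,dx\le cr$.
\end{enumerate}

In (i), the lower bound follows from \eqref{Bbounds}. For the upper bound it suffices, by \eqref{Bbounds}, that $y+\kappa x/k^2\le1-1/k=0.5857\ldots$. Here $\kappa/k^2<0.38$, and the concave function $1.38x-x^k$ has maximum $0.544\ldots$. By \eqref{ybounds}, the left side is less than $0.545+r<0.581$.

For (ii), note that $\rho'=kx^\theta/(1-k\rho^\theta)$ increases on $(\frac14,x_1)$ and is at most $1.072/0.66<a$ there. On $(x_1,x_2)$ we have $\rho'=kx^\theta\le a$. So $y'\ge-b$ on both intervals, and $cw+\beta y'\ge cw-abw=0$. The function $y$ is concave on each of them, and its endpoint values are $\frac14$, $y(x_1)=0.313\ldots$ and $y(x_2)=0.229\ldots$.

For (iii), put $z=x^\theta\in[b,1]$. Then $y=x(1-z)\le1-z$ and $0<-y'=kz-1\le\theta z\le\theta(1-y)$. Hence $\beta|y'|\le\theta B\le(k+\kappa)z\le\kappa w$. Since $\beta-M=\beta y+\kappa xz$,
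\[
\delta\le(k+\kappa)z(1-z)+\kappa z(kz-1)-kcz=z\big(bz-\tfrac12\big).
\]
The right side is nonnegative and convex in $x$ on $[x_2,1]$, and it vanishes at $x_2$. Its integral is at most $\frac12(1-x_2)(b-\frac12)<0.023<cr$.

\emph{Step 3: integration along $\Gamma$.} Put
\[
\eta=\beta-bw,\qquad \alpha=\frac{aw-\beta}{x},\qquad d\sigma=\frac{\kappa w\,dx+\beta\,dy}{1-y},\qquad dK=\frac wx\,dx-dM.
\]
Differentiating the definition of $B$, and using $d(bw)=w\,dx/x$, gives
\[
d\beta=\alpha\,dx+d\sigma,\quad d\eta=d\sigma-\frac\eta x\,dx,\quad dM=\alpha(1-y)\,dx,\quad dK=\Big(\alpha y+\frac\eta x\Big)dx.
\]
By (i)--(iii), the quantities $\eta$, $\alpha$, $d\sigma$, $dM$ and $dK$ are nonnegative on $\Gamma$, including its vertical segment. The total masses of $dM$ and $dK$ are $b$ and $a-b=1$.

The function $\beta f(H)-\eta f(W)$ vanishes at the start of $\Gamma$. At the end it equals $Q:=(a+c)v(T)-c\,\omega(0)$. Add to its differential the form $(-bf_1-af_2+\kappa f_3+cf_4)(H)\,w\,dx$, whose integral is at most zero by \eqref{signs}. We obtain
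\begin{align*}
Q\ge\int_\Gamma\Big[&f(H)\,d\beta-f(W)\,d\eta+\eta\big(f_1(H)-f_1(W)\big)dx-\alpha xf_2(H)\,dx-\eta f_2(W)\,dx\\
&+(1-y)f_3(H)\,d\sigma+(cw\,dx+\beta\,dy)f_4(H)-\eta f_4(W)\,dy\Big].
\end{align*}
The term in $f_1$ is nonnegative by monotonicity. Apply \eqref{tangent} to the terms in $f_2$ and $f_3$. The coefficients of $f(H)$ and $f(W)$ cancel, and what remains besides the terms in $f_4$ is $\alpha f(U)\,dx+(\eta/x)f(Z)\,dx$. By concavity, $f(U)\ge(1-y)f(x,0,0,y)+yf(Z)$. Therefore
\begin{equation}\label{Q}
Q\ge\int_\Gamma\Big[f(x,0,0,y)\,dM+f(Z)\,dK+(cw\,dx+\beta\,dy)f_4(H)-\eta f_4(W)\,dy\Big].
\end{equation}

\emph{Step 4: separating the fourth variable.} Put
\[
e(z_1,\dots,z_4)=f_4(z_1,\dots,z_4)-\omega'(z_4).
\]
By monotonicity, $e$ is nonnegative and is nonincreasing in its first three variables. We have $\ell(x)\ge x\ell(1)$ by concavity, and $f(x,0,1,0)\ge v(O)-\ell(1)+\ell(x)$ by monotonicity. Hence
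\begin{align*}
f(x,0,0,y)&\ge x\ell(1)+\omega(y)-\omega(0)+\int_0^ye(x,0,0,t)\,dt,\\
f(Z)&\ge v(O)-(1-x)\ell(1)+\omega(y)-\omega(0).
\end{align*}
Insert these bounds in \eqref{Q}. The coefficient of $\ell(1)$ is
\[
\int x\,dM-\int(1-x)\,dK=b-\int_0^1\frac{1-x}{x}\,w\,dx=b-(a-1)=0.
\]
The terms in $\omega$ add up to $cw\,\omega'(y)\,dx+d\big[bw\,(\omega(y)-\omega(0))\big]$, and the bracket vanishes at both ends of $\Gamma$. Thus
\begin{equation}\label{Q2}
Q\ge v(O)+c\int_0^1\omega'(y)\,w\,dx+I_1+I_2,
\end{equation}
where
\[
I_1=\int_\Gamma\big[(cw\,dx+\beta\,dy)\,e(H)-\eta\,e(W)\,dy\big],\qquad I_2=\int_\Gamma dM\int_0^ye(x,0,0,t)\,dt.
\]

\emph{Step 5: the remainder.} Only the part of $\Gamma$ over $[x_2,1]$ can contribute negatively to $I_1$, and the other terms will pay for it. For $\xi\in[x_2,1]$, put $E(\xi)=e(\xi,\xi,y(\xi),y(\xi))$. Put also $e_0=e(\frac14,\frac14,0,0)$. Note that $e(H)\ge e(W)\ge0$ and $\beta\ge\eta\ge0$. We split $I_1$ into four parts.
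\begin{itemize}
\item The horizontal part has $\int w\,dx=r$, so it contributes at least $cr\,e_0$.
\item The vertical part contributes at least $bw(\frac14)\int_0^{1/4}e(\frac14,\frac14,t,t)\,dt$. Restrict to $t\le y(x_2)$, substitute $t=y(\xi)$, and use \eqref{Bbounds}. This is at least $M(\frac14)\int_{x_2}^1E\,|y'|\,d\xi$.
\item Over $(\frac14,x_2)$ the integrand is nonnegative. Where $y'\ge0$ this follows from $\beta e(H)\ge\eta e(W)$, and where $y'<0$ it follows from (ii).
\item The part over $[x_2,1]$ contributes at least $\int_{x_2}^1(cw-\beta|y'|)\,E\,d\xi$.
\end{itemize}
For $x>\frac14$, claim (ii) and the same substitution give
\[
\int_0^{y(x)}e(x,0,0,t)\,dt\ge\int_{\max(x,x_2)}^1E\,|y'|\,d\xi.
\]
By Fubini's theorem, $I_2\ge\int_{x_2}^1\big(M(\xi)-M(\frac14)\big)E\,|y'|\,d\xi$. Adding up,
\[
I_1+I_2\ge cr\,e_0-\int_{x_2}^1\delta E\,d\xi.
\]
On $[x_2,1]$ we have $y<\frac14$, so monotonicity gives $0\le E\le e_0+\omega'(0)-\omega'(\frac14)$. By (iii),
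\[
I_1+I_2\ge-cr\big(\omega'(0)-\omega'(\tfrac14)\big).
\]
In \eqref{Q2}, this correction amounts to replacing $y=0$ by $y=\frac14$ on $[0,\frac14]$. The modified function is still at most $1-x^k$, by \eqref{ybounds} and $\frac14\le1-r$. Since $\omega'$ is nonincreasing,
\[
Q\ge v(O)+c\int_0^1\omega'(1-x^k)\,w\,dx=v(O)+c\big(v(N)-\omega(0)\big).
\]
That is, $(\frac32+\sqrt2)\,v(T)\ge v(O)+c\,v(N)$, which gives the guarantee $6-4\sqrt2$.
\end{proof}

\end{document}
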